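# How Long Must Follow-Up Continue? A Sharp Threshold for Mean Curve Estimation with Functional Data When Visits Respond to the Readings

Claude

*Autonomous unpublished manuscript*

**Abstract:** In follow-up studies, the next visit is often fixed after the current reading has been seen. We ask how long such a study must continue past a given time for the mean curve there to be estimated as accurately as under a fixed schedule. We assume that the $n$ subject curves on $[0,1]$ have Hölder smoothness $\beta>1$, that the errors are martingale differences with bounded conditional variance, and that visits are at most $h$ apart. The visits may otherwise depend arbitrarily on the curve and on earlier readings. For small $h$, the minimax squared error at time $1-\theta h\log(1/h)$ has order $n^{-1}+h^{2\beta}$ if $\theta>\kappa_\beta$, and order $n^{-1}+\{h\log(1/h)\}^{2\beta}$ if $0\le\theta<\kappa_\beta$. The logarithm reflects a loss of identification, so no sample size removes it. We give a variational formula for $\kappa_\beta$ for every $\beta>1$. For $\beta\le2$, it equals $2\beta(\beta-1)/\{(2\beta+1)\rho\}$, where $\rho=1.2784\ldots$ solves $\rho=1+e^{-\rho}$. The same threshold governs the comparison of two groups near the end of a study.

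**Keywords:** functional data; hypothesis testing; mean curve estimation; outcome-dependent visits; partial identification

**MSC:** 62G08; 62R10

## 1. Introduction

Longitudinal measurements are commonly treated as noisy values of random curves, and the mean curve is a basic target of inference. Ref. [1] considered medical records in which visits thin out as the condition of the patient changes. The method proposed there interpolates each record, averages the interpolants and smooths the average in a reproducing kernel Hilbert space. Its theory assumes that the error of each interpolant is centred.

This assumption can fail when the schedule responds to the readings. The weight that a spline gives to a reading depends on the time of the next visit, and hence on the error of that reading. Section 4 gives an example in which the resulting bias does not decrease as the visits become dense. A remedy is to fix each weight when the reading is taken, and to correct the approximation with later readings. Near the end of a study, however, few later readings remain. This raises our question: *how much follow-up is needed after the time of interest?*

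For designs unrelated to the outcomes, the rates are well understood [2,3]. In particular, Ref. [2] obtained the minimax integrated rate $n^{-1}+h^{2\beta}$ for a common grid with spacing $h$. On such a grid, local polynomial interpolation attains the same rate at the endpoint, so no additional follow-up is needed. For outcome-dependent visits, Refs. [4,5] used inverse intensity weights, which require a model for a positive visit intensity given the observed history. Ref. [6] used a Gauss–Markov likelihood under outcome-dependent dropout. The closest work without such models concerns panel data with feedback. Ref. [7] showed that means of random coefficients need not be identified, and Ref. [8] bounded them by linear programming duality when the number of periods is fixed. These results do not describe how the accuracy for a nonparametric mean depends on the remaining follow-up.

We determine this dependence, including the leading constant of the critical length of follow-up, for every $\beta>1$. Under conditions (C1)–(C3) below, the critical length is $\kappa_\beta h\log(1/h)$. With a smaller constant, the mean is identified only to order $\{h\log(1/h)\}^\beta$. The upper and lower bounds meet because of a dichotomy for polynomials: at any exponential rate, either the statistician can correct every approximation error, or the schedule can conceal every change in the mean. To our knowledge, neither the logarithmic loss nor its threshold has been described in the literature.

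Several tools have earlier sources. Correcting a pilot estimate by residuals with predictable weights is the decorrelation idea of [9]. The Lyapunov argument for Theorem 1 is standard in control with irregular sampling [10], and our seminorm is modelled on the norms used for joint spectral radii [11]. Hiding a shift behind rare large errors is a familiar device in lower bounds for means [12].

Section 2 states the threshold and constructs the estimator. Section 3 treats hypothesis tests, Section 4 gives numerical values and an example, and Section 5 discusses what remains open. Proofs are in Appendix A.

## 2. Mean Curve Estimation with Responsive Visits

Fix $\beta>1$ and $L,\sigma>0$, and let $0<h<1$ and $k=\lceil\beta\rceil$. For a function on $[0,2]$, put

$$\|f\|_\beta=\sum_{l<k}\sup|f^{(l)}|+\sup_{x\ne y}\frac{|f^{(k-1)}(x)-f^{(k-1)}(y)|}{|x-y|^{\beta-k+1}} .$$

A subject has a random curve $X$ with mean $\mu$, and its *record* consists of the pairs $(t_j,Y_j)$, where

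$$Y_j=X(t_j)+\epsilon_j,\qquad j=0,\dots,m .$$

Let $\mathcal G_j=\sigma(X,t_0,\dots,t_j,\epsilon_0,\dots,\epsilon_{j-1})$. We use the following conditions.

**(C1).** $E\|X\|_\beta^2\le L^2$.

**(C2).** $0=t_0<\dots<t_m$ and $t_j-t_{j-1}\le h$, where $m<\infty$ is the first index with $t_m\ge1$.

**(C3).** On $\{j\le m\}$, $E[\epsilon_j\mid\mathcal G_j]=0$ and $E[\epsilon_j^2\mid\mathcal G_j]\le\sigma^2$.

Thus $t_{j+1}$ may depend on the whole curve and on $Y_0,\dots,Y_j$. Given $n$ i.i.d. records, define

$$M_n(t)=\inf_{\hat\mu}\ \sup E\{\hat\mu(t)-\mu(t)\}^2,$$

where the supremum is over all laws satisfying (C1)–(C3). The constants $c,C>0$ may change from line to line, but never depend on $n$, $h$, $t$ or the law.

### 2.1. The Threshold

We first define constants $\rho_2,\rho_3,\dots$, measuring time in units of $h$.

A *piece* is a list of times $\omega$, with last entry $t_\omega$, together with a function $u$ such that $u(t_\omega)=0$. A *step* replaces it by finitely many pieces whose functions sum to $u$. Each new list is $\omega$ followed by one time in $(t_\omega,t_\omega+1]$, and different pieces may have the same list. A *splitting* is the family obtained from one piece by finitely many steps, and at least one. It distributes a change of the mean among the possible schedules, so that each share vanishes at the visit where it would be measured.

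Let $\mathcal P_r$ be the polynomials of degree less than $r$, and let $V_r=\{u\in\mathcal P_r:u(0)=0\}$. The *size* of a polynomial piece is $|u|_\omega=\max_l|u^{(l)}(t_\omega)|$. For $u\in V_r$ and $\lambda>0$, set

$$N_{r,\lambda}(u)=\inf\sum_\omega e^{-\lambda t_\omega}|u_\omega|_\omega,\qquad \rho_r=\inf\{\lambda>0:N_{r,\lambda}\equiv0\}. \tag{1}$$

The first infimum is over splittings of $u$ that start at time $0$ and use only functions in $\mathcal P_r$.

**Theorem 1.** *Let $r\ge2$. Then $N_{r,\lambda}$ is a norm on $V_r$ for $0<\lambda<\rho_r$, and vanishes identically for $\lambda>\rho_r$. Moreover, $\rho_2\ge\rho_3\ge\cdots$, every $\rho_r$ is positive, and $\rho_2$ is the root $\rho=1.27846\ldots$ of $\rho=1+e^{-\rho}$.*

Put $\alpha_r=\min(1,\beta-r+1)$ and

$$\kappa_\beta=\frac{2\beta}{2\beta+1}\sum_{r=2}^{k}\frac{\alpha_r}{\rho_r}. \tag{2}$$

For $1<\beta\le2$, this is $2\beta(\beta-1)/\{(2\beta+1)\rho\}$. Our main result follows.

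**Theorem 2.** *Fix $\beta>1$, $L,\sigma>0$ and $\theta\ge0$. The following hold for all $n\ge1$ and all sufficiently small $h$, with constants depending only on $(\beta,L,\sigma,\theta)$.*

*(i) If $\theta>\kappa_\beta$, then*

$$M_n(t)\asymp n^{-1}+h^{2\beta}\qquad\text{for } h\le t\le1-\theta h\log(1/h).$$

*(ii) If $\theta<\kappa_\beta$, then*

$$M_n(t)\asymp n^{-1}+\{h\log(1/h)\}^{2\beta}\qquad\text{for } 1-\theta h\log(1/h)\le t\le1 .$$

*Moreover, two laws satisfying (C1)–(C3) give the same distribution of the record, while their means differ by at least $c\{h\log(1/h)\}^\beta$ throughout this interval.*

*(iii) If $\theta<\kappa_\beta(2\beta+1)/(2\beta+2)$, the two laws in (ii) can be chosen so that, given $\mathcal G_j$, each $\epsilon_j$ has the centred logistic law with variance $\sigma^2$.*

The two ends of the study therefore behave differently, since there is no loss near the beginning. By (iii), the loss at the end persists even with independent errors whose distribution is known.

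The constants $\rho_r$ also have a direct statistical meaning.

**Corollary 1.** *Let $r\ge2$. Consider pairs of laws that satisfy (C1)–(C3) with $\beta=r$, have curves in $\mathcal P_r$, and give the same distribution of the record. Let $d_r(h)$ be the supremum, over such pairs, of the uniform distance on $[0,1]$ between the two means. Then $-h\log d_r(h)\to\rho_r$ as $h\to0$.*

For random straight lines, the worst-case ambiguity of the mean is thus $\exp\{-(1.2784\ldots+o(1))/h\}$.

### 2.2. The Estimator

As in [1], we reconstruct each curve, smooth and average. The reconstruction uses *predictable* weights: the weight of $Y_j$ depends on the visit times only through $t_0,\dots,t_j$.

Let $\delta_x$ denote evaluation at $x$. For a finite linear combination $R$ of evaluations, write

$$|R|_{r,\tau}=\max_{0\le l<r}\big|R[\{(\cdot-\tau)/h\}^l]\big| .$$

**Lemma 1.** *Let $r\ge2$ and $0<\lambda<\rho_r$. There are $\eta\in(0,1)$ and $C$ with the following property. Let $\tau$ be a visit time, let $D>0$ satisfy $\tau+(D+2)h\le1$, and put $A=|R|_{r,\tau}$. A Borel rule selects visits at least $\eta h$ apart, starting at $\tau$ and stopping at some $\tau'\in[\tau+Dh,\tau+(D+2)h]$. It assigns them weights $w_j$, computed from $R$ and $t_0,\dots,t_j$, such that $R'=R-\sum_jw_j\delta_{t_j}$ satisfies*

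$$R'1=0,\qquad |R'|_{r,\tau'}\le CAe^{-\lambda D},\qquad |w_j|\le CAe^{-\lambda(t_j-\tau)/h}.$$

Fix $\theta>\kappa_\beta$, and put

$$\Delta=\theta h\log(1/h),\qquad \ell=h^{1/(2\beta+1)},\qquad \Lambda=\log(\ell/h).$$

By (2), we can choose $\lambda_r<\rho_r$ and $\varepsilon>0$ so that the numbers $D_r=(1+\varepsilon)\alpha_r\Lambda/\lambda_r$ satisfy $\sum_{r=2}^kD_r+2k\le\theta\log(1/h)$ for small $h$. Let $\Pi_I$ be the $L^2(I)$ projection onto $\mathcal P_k$. The estimator is built in three steps.

1. **Weights.** For $s\in[0,1-\Delta]$, start with $R=\delta_s$ at the first visit at or after $s$. Apply Lemma 1 successively for $r=k,k-1,\dots,2$, with parameters $(\lambda_r,D_r)$. Each stage starts where the preceding one stops. Let $w_j(s)$ be the total weight of visit $j$, and put $R_s=\delta_s-\sum_jw_j(s)\delta_{t_j}$.

2. **Pilot correction.** Let $Y^+(x)$ be the first reading at or after $x$. Choose an interval $I_s\subset[0,1-h]$ of length $\ell$ containing $s$, in a fixed Borel way. Put $\hat P_s=\Pi_{I_s}Y^+$ and
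$$\check X(s)=\hat P_s(s)+\sum_jw_j(s)\{Y_j-\hat P_s(t_j)\}.$$

3. **Smoothing.** For a bandwidth $b\in[h,1/4]$ and $t\in[0,1]$, let $b(t)=\max(b,t-1+\Delta)$. Let $I(t)$ be the interval of length $b(t)$ with right endpoint $\min\{\max(t,b),1-\Delta\}$. Put $\hat X(t)=(\Pi_{I(t)}\check X)(t)$, and let $\hat\mu(t)$ be the average of $\hat X(t)$ over the subjects.

**Theorem 3.** *Assume (C1)–(C3), with $\beta>1$, $\theta>\kappa_\beta$ and $h$ sufficiently small. Uniformly in $b\in[h,1/4]$ and $t\in[0,1]$,*

$$|E\hat X(t)-\mu(t)|\le Cb(t)^\beta,\qquad E\{\hat X(t)-X(t)\}^2\le C\{b(t)^{2\beta}+h/b(t)\}.$$

The estimator requires $\beta$ and $h$, but no model for the visits. It uses no reading taken after time $1$. Theorem 2 therefore also holds if the last visit is censored whenever $t_m>1$.

## 3. Hypothesis Test for Mean Curves near the End of a Study

Consider two independent groups satisfying (C1)–(C3), with sizes $n_1,n_2$ and possibly different visit rules. Fix $\theta\ge0$ with $\theta\ne\kappa_\beta$, and let $t=1-\theta h\log(1/h)$. We test

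$$H_0:\mu_1(t)=\mu_2(t)\qquad\text{versus}\qquad H_1:\mu_1(t)\ne\mu_2(t).$$

The choice $\theta=0$ compares the groups at the end of the study. Put $\Delta_h^*=h^\beta$ if $\theta>\kappa_\beta$, and $\Delta_h^*=\{h\log(1/h)\}^\beta$ otherwise.

In the first case, construct $\hat\mu_1$ and $\hat\mu_2$ with this $\theta$. In the second, use $\kappa_\beta+1$ in its place. Let $s_g^2$ be the sample variance of the $\hat X(t)$ in group $g$.

**Theorem 4.** *(i) Let $n=n_1+n_2\to\infty$, with $n_1/n\to p\in(0,1)$ and $\sqrt n\,\Delta^*_h\to0$. Suppose that the two laws of the curves are fixed, with $\operatorname{Var}X_1(1)+\operatorname{Var}X_2(1)>0$. Choose $b$ with $b/h\to\infty$ and $\sqrt n\,b^\beta\to0$. Then*

$$\frac{\hat\mu_1(t)-\hat\mu_2(t)-\{\mu_1(t)-\mu_2(t)\}}{(s_1^2/n_1+s_2^2/n_2)^{1/2}}\xrightarrow{D}N(0,1).$$

*(ii) For small $h$ and any $n_1,n_2$, suppose that a test has level $\alpha$ over all null pairs satisfying (C1)–(C3). Then its power is at most $\alpha$ at some pair satisfying (C1)–(C3) with $|\mu_1(t)-\mu_2(t)|\ge c\Delta^*_h$.*

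Part (i) gives a test with the same asymptotic variance as if the curves were fully observed. By (ii), the condition $\sqrt n\,\Delta^*_h\to0$ is necessary for a uniformly valid test to detect all differences of order $n^{-1/2}$.

## 4. Numerical Values and an Example

Table 1 evaluates (2) where it is explicit. To first order, $\kappa_\beta\log(1/h)$ is the number of maximal gaps for which follow-up must continue.

**Table 1.** The threshold constant.

| $\beta$ | 1.25 | 1.5 | 1.75 | 2 |
|---|---|---|---|---|
| $\kappa_\beta$ | 0.140 | 0.293 | 0.456 | 0.626 |

The following exact calculation shows why ordinary interpolation has to be replaced.

**Example 1.** *Let $X\equiv0$, and let the errors be independent $N(0,\sigma^2)$. Schedule visits at the multiples of $h=1/q$, where $q\ge3$. Fix $1\le i\le q-2$, and add a visit at $t=(i+\frac12)h$ exactly when the reading at $ih$ is positive. The natural cubic spline interpolant $S$ then satisfies*

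$$ES(t)\le-\frac{\sigma}{2\sqrt{2\pi}}\qquad\text{for every such } h .$$

A single recall after a high reading therefore makes the average of the interpolants inconsistent at $t$.

## 5. Concluding Remarks

Under (C1)–(C3), the critical length of follow-up is $\kappa_\beta h\log(1/h)$. The constant has two sources. The numbers $\rho_r$ measure how quickly predictable weights can remove an approximation error. The factor $2\beta/(2\beta+1)$ reflects how well the derivatives of a curve can be estimated from its own record. The loss concerns times at which no visit is mandated: if every subject is seen exactly at $t$, the average of those readings is unbiased.

Several questions remain open. We have not treated $\theta=\kappa_\beta$, and we know $\rho_r$ in closed form only for $r=2$. For a known error distribution, Theorem 2 (iii) establishes the loss on a smaller range and does not locate the threshold. Finally, our lower bound allows visits to depend on both the latent curve and the past readings. The threshold may change if they depend on the readings alone.

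## Appendix A

**Proof of Theorem 1.** Write $N=N_{r,\lambda}$. Every polynomial is a sum of two polynomials vanishing at two prescribed distinct points, so $N$ is finite. Splittings can be scaled and combined, so $N$ is a seminorm. If a step writes $u=\sum_iu_i(\cdot-g_i)$ with $u_i\in V_r$ and $g_i\in(0,1]$, then continuing each piece gives

$$N(u)\le\sum_ie^{-\lambda g_i}N(u_i). \tag{A1}$$

*Dichotomy.* Suppose that $N(u_0)=0$ for some $u_0\ne0$. The span of the translates $u_0(\cdot-g)$, $0<g\le1$, contains all derivatives of $u_0$, and hence the constants. Write $u=\{u-u(1)\}+u(1)$ and expand the constant in these translates. Then (A1) gives $N(u)\le e^{-\lambda}N(u(1+\cdot)-u(1))$. Iterating,

$$N(u)\le e^{-\lambda i}N\big(u(i+\cdot)-u(i)\big)\le C_ui^re^{-\lambda i}\to0 .$$

Thus $N$ is either a norm or zero. Since it is nonincreasing in $\lambda$, the first assertion follows. If $N_{r,\lambda}\equiv0$, then $N_{r+1,\lambda}$ vanishes on $V_r$, and hence everywhere. This gives $\rho_{r+1}\le\rho_r$.

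*The case $r=2$.* We have $|1-\rho g|\le e^{-\rho g}$ on $[0,1]$. For $g\le1/\rho$ this is standard. For larger $g$, the function $(\rho g-1)e^{\rho g}$ increases to the value $1$ at $g=1$.

If $Bx=\sum_iB_i(x-g_i)$, then $\sum_iB_ig_i=0$, so

$$|B|=\Big|\sum_iB_i(1-\rho g_i)\Big|\le\sum_ie^{-\rho g_i}|B_i| .$$

By induction on the steps, $N_{2,\rho}(x)\ge1$. Conversely, apply (A1) to $x=\{(x-\eta)-\eta(x-1)\}/(1-\eta)$. This gives

$$N(x)\le\frac{e^{-\lambda\eta}+\eta e^{-\lambda}}{1-\eta}N(x).$$

The factor is $1+\eta(1+e^{-\lambda}-\lambda)+O(\eta^2)$, which is below $1$ when $\lambda>\rho$ and $\eta$ is small. Then $N(x)=0$, and so $\rho_2=\rho$.

*Positivity.* For $q\in\mathcal P_r$ with $q(0)=1$, define $T_gu=u(\cdot-g)-u(-g)q$ on $V_r$. Then $T_g=I+gG+O(g^2)$, where $Gu=-u'+u'(0)q$. In the basis $x^l/l!$, the matrix of $G$ has superdiagonal entries $-1$ and an arbitrary first column determined by $q$, with zeros elsewhere. It is a companion matrix up to signs, so we can make all its eigenvalues equal to $-1$. Lyapunov's theorem then gives a Euclidean norm $|\cdot|_*$ and $c,g_0>0$ with $|T_g|_*\le e^{-cg}$ for $0\le g\le g_0$.

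Apply the map $p\mapsto p-p(0)q$ to a step $u=\sum_iu_i(\cdot-g_i)$ with all $g_i\le g_0$. We obtain $u=\sum_iT_{g_i}u_i$, and hence $|u|_*\le\sum_ie^{-cg_i}|u_i|_*$. Rescaling time by $g_0$ and inducting on the steps shows that $N_{r,cg_0}\not\equiv0$. Hence $\rho_r\ge cg_0$. □

**Proof of Lemma 1.** Choose $\lambda_1\in(\lambda,\rho_r)$ and $\eta\in(0,1)$ with $\lambda_1/(1+\eta)\ge\lambda$. Let $N=N_{r,\lambda_1}$, with dual norm $N^*$. On $\mathcal P_r$, define the seminorm

$$\tilde N(p)=\inf\Big\{\sum_ie^{-\lambda_1g_i}N(u_i):\ p=\sum_iu_i(\cdot-g_i),\ u_i\in V_r,\ g_i\in(0,1]\Big\}.$$

By (A1), $N\le\tilde N$ on $V_r$. The Hahn–Banach theorem therefore extends each linear functional $z$ on $V_r$ to a functional $\tilde z$ on $\mathcal P_r$ such that

$$|\tilde z(u(\cdot-g))|\le e^{-\lambda_1g}N^*(z)N(u),\qquad u\in V_r,\quad 0<g\le1 . \tag{A2}$$

An extension is determined by $a=\tilde z(1)$. Taking $u=x$ and $g=1$ shows that $|a|\le CN^*(z)$. The set of pairs $(z,a)$ satisfying (A2) is closed, so the smallest admissible value $a(z)$ is lower semicontinuous, and hence Borel. (For $r=2$, one can use $a(z)=\rho z(x)$ instead.)

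Starting from $\tau$, repeatedly select the first visit at least $\eta h$ after the last selected one. The selected gaps lie between $\eta h$ and $H=(1+\eta)h$. At a selected visit $y$, let $R$ be the current residual functional, and put

$$z(u)=R[u((\cdot-y)/H)],\qquad u\in V_r .$$

The weight at $y$ does not affect $z$. Choose this weight so that the updated residual satisfies $R1=a(z)$. If the next selected visit is $y+gH$, then (A2) shows that its functional $z'$ satisfies $N^*(z')\le e^{-\lambda_1g}N^*(z)$.

Consequently, $N^*(z)\le CAe^{-\lambda(y-\tau)/h}$ at every selected visit. At the first selected visit $\tau'\ge\tau+Dh$, choose the weight so that $R1=0$, and stop. Each weight is the difference of two successive values of $R1$, which gives the bound on $w_j$. □

**Proof of Theorem 3.** We use two elementary facts. First, if $|I|=b$ and $\operatorname{dist}(x,I)\le b$, then scaling gives

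$$(\Pi_If)^{(l)}(x)=\int_IK_l(x,s)f(s)\,ds,\qquad |K_l|\le Cb^{-1-l}. \tag{A3}$$

Second, suppose that predictable weights satisfy $\sum_j|v_j(s)|\le C$ and $\int|v_j(s)|ds\le Ch$. Let $g$ be deterministic, supported on an interval of length $b$, with $|g|\le1/b$. Then $W_j=\int gv_j$ is $\mathcal G_j$-measurable, $|W_j|\le Ch/b$ and $\sum_j|W_j|\le C$. By (C3), the partial sums of $W_j\epsilon_j$ form an $L^2$-bounded martingale, and

$$E\sum_jW_j\epsilon_j=0,\qquad E\Big(\sum_jW_j\epsilon_j\Big)^2\le Ch/b . \tag{A4}$$

*The weights.* For $1\le l<k$, we have $\sum_{r>l}\alpha_r=\beta-l$. Put $E_l=e^{-(1+\varepsilon)(\beta-l)\Lambda}$. Initially $|R|_{k,\tau}\le1$. By Lemma 1, after stage $l+1$ we have $|R|_{l+1,\tau'}\le CE_l$, and the later stages have total absolute weight at most $CE_l$. All visits used lie within $\Delta$ of $s$. Hence

$$R_s1=0,\qquad |R_s[(\cdot-s)^l]|\le Ch^l\log^l(1/h)E_l\le Ch^\beta\ell^{\,l-\beta},\quad 1\le l<k . \tag{A5}$$

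The weights of stage $k$ decay exponentially in $(t_j-s)/h$. Those of later stages are bounded by $C$ times a fixed positive power of $h$, and occur where $(t_j-s)/h\le\theta\log(1/h)$. Thus, for some $c>0$,

$$|w_j(s)|\le Ce^{-c(t_j-s)/h}\mathbf 1\{t_j\ge s\}.$$

Since the selected visits are separated by a fixed multiple of $h$,

$$\sum_j|w_j(s)|\{1+|t_j-s|/h\}^\beta\le C,\qquad \int|w_j(s)|ds\le Ch . \tag{A6}$$

*The pilot.* Let $P_s$ be the Taylor polynomial of $X$ at $s$ of degree $k-1$. On $I_s$, the function $Y^+-P_s$ equals the error of the next reading plus $O(\|X\|_\beta(h+\ell^\beta))$. The weights $\mathbf 1\{t_{j-1}<x\le t_j\}$ satisfy the hypotheses of (A4). Writing $\|\cdot\|_2$ for the root mean square, (A3) and (A4) give

$$\|(\hat P_s-P_s)^{(l)}(s)\|_2\le C\ell^{-l}\{h+\ell^\beta+(h/\ell)^{1/2}\}\le C\ell^{\,\beta-l}. \tag{A7}$$

*The reconstruction.* By definition,

$$\check X(s)=X(s)+\sum_jw_j(s)\epsilon_j+\zeta(s),\qquad \zeta(s)=R_s(\hat P_s-P_s)-R_s(X-P_s).$$

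The first term of $\zeta(s)$ has root mean square at most $Ch^\beta$, by the deterministic bounds (A5) together with (A7). The second is at most $C\|X\|_\beta h^\beta$ in absolute value, by (A6).

For small $h$, we have $I(t)\subset[0,1-\Delta]$ and $\operatorname{dist}(t,I(t))\le b(t)$. Apply $\Pi_{I(t)}$ to the three terms of $\check X$ and evaluate at $t$. By Taylor's theorem and (A3), the first gives $X(t)+O(\|X\|_\beta b(t)^\beta)$. By (A4) and (A6), the second has mean zero and second moment at most $Ch/b(t)$. By Minkowski's inequality, the third has root mean square at most $Ch^\beta$. Since $b(t)\ge h$, both assertions follow. □

The lower bounds require two lemmas. In real time, splittings have gaps at most $h$, and sizes are $|u|_\omega=\max_lh^l|u^{(l)}(t_\omega)|$. Every splitting has the following property: for each list $\nu=(t_0,\dots,t_j)$,

$$\sum_{\omega\text{ begins with }\nu}u_\omega(t_j)=0 . \tag{A8}$$

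Indeed, the functions being summed are the descendants of the pieces with list $\nu$, and each of those pieces vanishes at $t_j$.

**Lemma A1.** *Let $r\ge2$ and $\lambda>\rho_r$. There are $\eta>0$ and $C$ such that the following holds. If $f(\tau)=0$ and $D>0$, then $f$ has a splitting that starts at $\tau$, has gaps in $[\eta h,h]$, and stops each list at its first time at or after $\tau+Dh$. Its functions are polynomials $Q_\omega\in\mathcal P_r$, except for one of the form $f+Q_\omega$, and*

$$\sum_\omega|Q_\omega|_\omega\le Ce^{\lambda D}\sup_{[\tau,\tau+(D+1)h]}|f| .$$

**Proof.** Take $h=1$ and $\tau=0$. First consider $u\in V_r$, and write $|u|$ for its size at $0$. Call the sum in (1) the cost of a family of pieces. Since $N_{r,\lambda}\equiv0$, each basis element $x^l/l!$ has a splitting of cost at most $1/(2r)$.

Combining these splittings gives every $u\in V_r$ a splitting of cost at most $|u|/2$. Its gaps belong to a fixed finite set, and all its pieces, including the intermediate ones, have total cost at most $C|u|$. Repeat the construction on each final piece. The total cost of all pieces ever formed is at most $2C|u|$. Stop each list at its first time at or after $D$. This leaves a finite splitting with times below $D+1$, and so

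$$\sum_\omega|u_\omega|_\omega\le Ce^{\lambda D}|u| . \tag{A9}$$

For general $f$, put $c_i=f(i+1)-f(i)$. At time $i=0,\dots,\lceil D\rceil-1$, use the step

$$f(x)-f(i)=\{f(x)-f(i+1)\}+3c_i(x-i-\tfrac13)-3c_i(x-i-\tfrac23),$$

with next times $i+1$, $i+\frac13$ and $i+\frac23$, respectively. Continue each linear piece by (A9), unless its time has already reached $D$. The descendants of the two linear pieces have total size at most $C|c_i|e^{\lambda(D-i)}$. Summing over $i$, and adding the constant in the last piece $f-f(\lceil D\rceil)$, proves the lemma. □

**Lemma A2.** *Let $\Omega$ be a finite set of schedules satisfying (C2). Let $e_1,\dots,e_d$ satisfy $\|e_i\|_\beta\le1$, and $\sum_je_i(t_j)^2\le1$ on every schedule in $\Omega$. Suppose that the functions $U_\omega=\sum_ia_{\omega,i}e_i$ satisfy (A8), and that $Z=\sum_\omega|a_\omega|_1>0$.*

*Then two laws satisfying (C1)–(C3), with curves in the span of the $e_i$, give the same distribution of the record and have*

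$$\mu_+-\mu_-=\frac cZ\sum_\omega U_\omega,\qquad c=c(d,L,\sigma)>0 .$$

*If $\sum_j|e_i(t_j)|\le1$ for every $i$ and every schedule, the errors can be taken logistic, as in Theorem 2 (iii).*

**Proof.** Discard the schedules with $a_\omega=0$. Let $\pi$ be the product of $d$ standard logistic densities, so that $|\partial_i\log\pi|\le1$. Let $\phi$ be the $N(0,\sigma_0^2)$ density, with $\sigma_0=\sigma/3$. For a small $c_0\le\sigma_0$, put

$$X_\vartheta=c_0\sum_i\vartheta_ie_i,\qquad \epsilon_j=y_j-X_\vartheta(t_j),\qquad F_\omega(\vartheta,y)=\pi(\vartheta)\prod_{j=0}^m\phi(\epsilon_j).$$

Define a signed density on the triples $(\omega,\vartheta,y)$ by

$$\Psi=a_\omega\cdot\nabla_\vartheta F_\omega(\vartheta,y).$$

It has three properties.

(a) Its integral over $\vartheta$ is zero.

(b) Integration by parts gives $\int X_\vartheta\,d\Psi=-c_0\sum_\omega U_\omega$.

(c) For every $A\in\mathcal G_j$ contained in $\{j\le m\}$ and every Borel set $B$, we have $\Psi(A\cap\{\epsilon_j\in B\})=\Psi(A)\int_B\phi$.

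To prove (c), sum over the schedules beginning with $\nu=(t_0,\dots,t_j)$, and integrate out the later readings. The result is $a_\nu\cdot\nabla_\vartheta\{\pi\prod_{i\le j}\phi(\epsilon_i)\}$, where $a_\nu$ is the sum of the corresponding $a_\omega$. By (A8), the derivative of $X_\vartheta(t_j)$ in the direction $a_\nu$ is zero. Hence $\phi(\epsilon_j)$ factors out, and the remaining factor does not involve $y_j$.

We next dominate $\Psi$ by an admissible law. Put $b_j=U_\omega(t_j)/|a_\omega|_1$, so that $\sum_jb_j^2\le1$, and let $S=\sum_jb_j\epsilon_j/\sigma_0$. Then

$$|\Psi|\le|a_\omega|_1(1+|S|)F_\omega\le2|a_\omega|_1\cosh(S)F_\omega . \tag{A10}$$

For $0<|b|\le1$ and $p=b^2/2$, let $\psi_b$ be the density of

$$(1-p)N(\sigma_0b,\sigma_0^2)+pN\big(-(1-p)\sigma_0b/p,\ \sigma_0^2\big),$$

and let $\psi_0=\phi$. Each $\psi_b$ has mean zero and variance at most $3\sigma_0^2$. Keeping only the first mixture components, and using $\prod_j(1-b_j^2/2)\ge1/2$, we get

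$$\prod_j\psi_{\pm b_j}(\epsilon_j)\ge\tfrac12e^{-1/2}e^{\pm S}\prod_j\phi(\epsilon_j). \tag{A11}$$

Define the probability density

$$Q=\frac{|a_\omega|_1}{Z}\,\pi(\vartheta)\,\frac12\Big\{\prod_j\psi_{b_j}(\epsilon_j)+\prod_j\psi_{-b_j}(\epsilon_j)\Big\}.$$

Under $Q$, the errors are independent and centred given $\omega$, $\vartheta$ and the sign. Thus (C3) holds under $Q$, with variance bound $3\sigma_0^2$. By (A10) and (A11), $|\Psi|\le7ZQ$. Together with (a), this shows that

$$P_\pm=Q\mp\frac{\Psi}{14Z}$$

are probability densities lying between $Q/2$ and $3Q/2$.

By (a), they give the same distribution of $(\omega,y)$. By (b), their means differ by $c_0\sum_\omega U_\omega/(7Z)$. Condition (C1) holds when $c_0$ is small enough. For $A$ as in (c), we have $\int_A\epsilon_j\,dP_\pm=0$ and

$$\int_A\epsilon_j^2\,dP_\pm\le\tfrac92\sigma_0^2Q(A)\le9\sigma_0^2P_\pm(A).$$

This proves (C3).

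For the last assertion, take $\phi$ to be the centred logistic density with variance $\sigma^2$. Its score is bounded, so $|\Psi|\le2|a_\omega|_1F_\omega$ for small $c_0$. Use the same $P_\pm$ with $Q=|a_\omega|_1F_\omega/Z$. Property (c) holds for both $Q$ and $\Psi$, and therefore for $P_\pm$. □

**Proof of Theorem 2.** *Upper bounds.* Theorem 3 with $b=h$ gives risk at most $C\{n^{-1}+b(t)^{2\beta}\}$. In case (i), $b(t)=h$. In case (ii), construct the estimator with $\kappa_\beta+1$ in place of $\theta$, so that $b(t)\le Ch\log(1/h)$.

*Standard lower bounds.* Take a fixed schedule and zero errors. Constant curves with values $N(\pm c/\sqrt n,L^2/2)$ give $M_n(t)\ge c/n$ by Le Cam's two-point method. For $t\ge h$, choose the schedule to avoid $(t-h/2,t+h/2)$. Two opposite smooth bumps of height $ch^\beta$, supported in this interval, then produce identical records. This gives $M_n(t)\ge ch^{2\beta}$ and proves (i).

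*The logarithmic lower bound.* Let $\theta<\kappa_\beta$, and keep $\ell$ and $\Lambda$ as in Section 2.2. Choose $\lambda_r>\rho_r$ and $\varepsilon>0$ so that $D_r=(1-\varepsilon)\alpha_r\Lambda/\lambda_r$ satisfies

$$\sum_{r=2}^kD_r=\theta'\log(1/h)\qquad\text{for some fixed }\theta'>\theta .$$

Put $\tau=1-\theta'h\log(1/h)$, $W=[\tau,1+h]$ and $f(x)=(x-\tau)_+^\beta$. From $0$ to $\tau$, use one fixed schedule with gaps in $[h/2,h]$.

Starting with $f$ at $\tau$, apply Lemma A1 successively for $r=k,\dots,2$, each time to every current piece. Stage $r$ uses $\lambda_r$, and stops at the first visit at or after $\tau+h(D_k+\dots+D_r)$. For small $h$, the final lists satisfy (C2), and their gaps are at least $\eta h$ for a fixed $\eta>0$. The final functions are polynomials $Q_\omega\in\mathcal P_k$, except for one of the form $f+Q_\omega$. Also, $\sum_\omega Q_\omega=0$.

Let $B_r$ be the sum of $\sup_W|u|$ over the pieces at the start of stage $r$. Then $B_k\le C\{h\log(1/h)\}^\beta$. The polynomials added in stage $r$ have total size at most $Ce^{\lambda_rD_r}B_r$. Moving the centre of a polynomial within $W$ multiplies its size by at most $C\log^k(1/h)$. Hence

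$$B_{r-1}\le C\log^k(1/h)e^{\lambda_rD_r}B_r .$$

It follows that the polynomials added in stage $r$ have total size, measured at time $1$, at most

$$Ch^\beta\log^C(1/h)\,e^{(1-\varepsilon)(\beta-r+1)\Lambda}.$$

Each of these polynomials enters exactly one final piece, and only stages $r\ge l+1$ contribute to the derivative of order $l$. The factor $e^{-\varepsilon(\beta-r+1)\Lambda}$ absorbs the logarithms. Therefore

$$\sum_\omega|Q_\omega^{(l)}(1)|\le C\ell^{\,\beta-l},\qquad 0\le l<k . \tag{A12}$$

Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Replace $Q_\omega(x)$ by $\chi((x-1)/\ell)Q_\omega(x)$ in each final piece, and call the resulting function $U_\omega$. Then $\sum_\omega U_\omega=f$. Property (A8) still holds at visits in $W$, because $W\subset[1-\ell,1+\ell]$. It holds at the earlier visits because $f$ vanishes there.

The $U_\omega$ lie in the span of $f$ and the functions

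$$e_l(x)=\ell^{\,\beta}\Big(\frac{x-1}{\ell}\Big)^l\chi\Big(\frac{x-1}{\ell}\Big),\qquad 0\le l<k .$$

These $k+1$ functions have bounded $\|\cdot\|_\beta$ norms. On each schedule,

$$\sum_je_l(t_j)^2\le C\ell^{\,2\beta+1}/h=C,\qquad \sum_jf(t_j)^2\le C .$$

By (A12), the coefficients of the $U_\omega$ have bounded total absolute value. Divide the basis by a constant, and merge pieces with the same schedule by adding them. Lemma A2 then applies with $Z\le C$. For $t\ge1-\theta h\log(1/h)$, it gives

$$\mu_+(t)-\mu_-(t)\ge cf(t)\ge c\{(\theta'-\theta)h\log(1/h)\}^\beta .$$

The records have the same distribution, so $M_n(t)\ge\{\mu_+(t)-\mu_-(t)\}^2/4$ for every $n$. This proves (ii).

For (iii), repeat the construction with $\ell=h^{1/(\beta+1)}$. Now $\Lambda=\{\beta/(\beta+1)\}\log(1/h)$, so a suitable $\theta'$ exists on the stated range. Moreover, $\sum_j|e_l(t_j)|\le C\ell^{\,\beta+1}/h=C$ and $\sum_jf(t_j)\le C$. The last assertion of Lemma A2 applies. □

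**Proof of Corollary 1.** Let $\lambda<\rho_r$ and $s\in\{0,h,\dots,(r-1)h\}$. Apply Lemma 1 to $\delta_s$, starting at the first visit at or after $s$, with $D=1/h-r-2$. For curves in $\mathcal P_r$, the statistic $\sum_jw_jY_j$ has bias at most $Ce^{-\lambda/h}$ for $\mu(s)$. Its expectation is determined by the distribution of the record. Lagrange extrapolation from these $r$ points gives $d_r(h)\le Ch^{1-r}e^{-\lambda/h}$.

For $\lambda>\rho_r$, apply Lemma A1 with $f(x)=x$, $\tau=0$ and $D=1/h$. Each schedule has $O(1/h)$ visits, so Lemma A2 applies with the basis $c\sqrt h\,x^l$, $0\le l<r$, and $Z\le Ch^{-r}e^{\lambda/h}$. Hence $d_r(h)\ge ch^re^{-\lambda/h}$. Letting $\lambda\to\rho_r$ in both bounds completes the proof. □

**Proof of Theorem 4.** (i) In either case, $\sqrt n\,b(t)^\beta\to0$ and $h/b(t)\to0$. Let $\bar X_g$ be the average of the latent curves in group $g$. By Theorem 3 and independence,

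$$E\{\hat\mu_g(t)-\bar X_g(t)\}^2\le C\{b(t)^{2\beta}+h/(n\,b(t))\}=o(n^{-1}).$$

Also, $E\{X(t)-X(1)\}^2\le L^2(1-t)^2\to0$. Therefore

$$\hat\mu_g(t)-\mu_g(t)=\bar X_g(1)-\mu_g(1)+o_P(n^{-1/2}).$$

Since $E\{\hat X(t)-X(1)\}^2\to0$, we have $s_g^2\to\operatorname{Var}X_g(1)$ in probability. The central limit theorem and Slutsky's lemma give the result.

(ii) In either case, the proof of Theorem 2 provides laws $P_\pm$ with the same distribution of the record and with means at least $c\Delta^*_h$ apart at $t$. Every test has the same rejection probability under the null pair $(P_+,P_+)$ and the alternative pair $(P_+,P_-)$. □

**Proof of Example 1.** If the extra visit occurs, then $S(t)$ is a new centred error. Otherwise, $S$ is the spline on the original grid. Let $S_i$ be the natural spline on that grid with data $\mathbf e_i$, the $i$th unit vector. By independence,

$$ES(t)=S_i(t)\,E[\epsilon_i\mathbf 1\{\epsilon_i\le0\}]=-\sigma S_i(t)/\sqrt{2\pi}.$$

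It remains to show that $S_i(t)\ge1/2$. Let $B$ be the tridiagonal matrix with rows $(1,4,1)$ on the interior knots, and put $v=B^{-1}\mathbf e_i$. The spline equations show that the vector $M$ of second derivatives of $S_i$ at these knots satisfies $h^2M=6\mathbf e_i-36v$.

Positive definiteness gives $v_i\ge1/4$. Induction from the right boundary in the equations $v_{j-1}+4v_j+v_{j+1}=0$, $j>i$, gives $|v_{i+1}|\le v_i/3$. Thus $v_i+v_{i+1}\ge1/6$, and

$$S_i(t)=\tfrac12-\tfrac{h^2}{16}(M_i+M_{i+1})\ge\tfrac12 .\qquad\square$$
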